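# A short proof of the optimality conditions for semilinear multistate systems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, under the original hypotheses, of the Fritz John optimality system of Bonnans and Casas for the state constrained control of a non-monotone semilinear elliptic equation in dimension $n\le 3$. A single choice of test function gives both the limit of the approximate optimality conditions and the nontriviality of the multipliers.

**Key words.** Optimal control, state constraints, optimality conditions, semilinear elliptic equations, multistate systems, penalization.

**AMS subject classification.** 49K20, 49K27, 35J61.

## 1. Introduction

We consider the distributed control of an elliptic equation $Ay+\phi(y)=u$ in dimension at most three. The control lies in a closed convex set. The state is subject to finitely many linear equalities and to a convex constraint with non-empty interior. Since $\phi$ is an arbitrary $C^1$ function, a control may have no state or many, and the linearized operator may be singular. Under conditions (2.5) and (3.1) below, Bonnans and Casas [2, Theorem 2] proved that every solution satisfies an optimality system in which the cost multiplier and the adjoint state do not both vanish. Our purpose is to prove this theorem more simply.

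The proof in [2] belongs to the penalization approach of Lions [13]. It introduces an auxiliary control, derives an approximate optimality system by subdifferential calculus, and proves that the approximate solutions converge. It then treats bounded and unbounded multipliers separately. A zero limit is excluded by a lemma on weak star limits of normals and by uniform $W^{1,s}$ estimates for equations with measure data. For related problems see Casas [5], Casas, Kavian and Puel [6], and Wang and Wang [18]. Vexler [17] recently obtained normal conditions for problems with pointwise control constraints, when these are inactive on a set of positive measure. His proof also uses an auxiliary control and Sobolev estimates of approximate adjoint states.

Abstract multiplier rules offer two other routes. The first combines a nonlinear open mapping theorem with a separation argument: see Zowe and Kurcyusz [19], Bonnans and Shapiro [3], and Fursikov [10]. The second, which is the closest to ours, applies Ekeland's principle [8] to a penalty with shifted cost: see Clarke [7], Fattorini [9], Li and Yong [12], and Liu, Lü, Zhang and Zhang [14]. With infinitely many equality constraints, it excludes a zero limit by a lemma on sets of finite codimension [12, Chapter 4, Lemma 3.6]. On either route one must prove the abstract rule and then verify its hypothesis on the range of the linearized constraints, by Fredholm theory or by an a priori estimate.

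We borrow the penalty of the second route and add the quadratic localization term of McShane [15] and Barbu [1]. This functional attains its minimum, which gives multipliers $(\alpha_k,p_k,\lambda_k)$ of norm one. The simplification comes from testing their variational inequality at an interior state shifted by $A^{-1}(p_k-\bar p)$, where $\bar p$ is the weak limit of $p_k$. The limit is a single inequality, (3.9), which contains the optimality system and is false for the zero multiplier. Testing with a weakly null difference is familiar from verifications of the Palais–Smale condition, and interior points already serve to exclude zero limits in [2, Lemma 1]. We have not seen the two combined in this way.

The resulting proof needs no auxiliary control, approximate adjoint equation, Sobolev estimate of approximate multipliers, or distinction of cases. Nor does it use subdifferential calculus, Ekeland's principle, an implicit function theorem, Fredholm theory or finite codimension. It rests on weak compactness in Hilbert space and on three linear facts, recalled with the problem in Section 2. Section 3 contains the proof, and Section 4 recovers the optimality systems for the examples of [2].

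## 2. Formulation of the control problem

The setting is that of [2]. Let $\Omega\subset\mathbb R^n$, $n\le3$, be open and bounded, with $C^2$ boundary $\Gamma$. The state equation is

$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$. We assume that, for some $\alpha_0>0$,

$$0\le a_0\in L^\infty(\Omega),\quad a_{ij}\in C^{0,1}(\bar\Omega),\quad \sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\alpha_0|\xi|^2\quad\forall x\in\Omega,\ \xi\in\mathbb R^n, \tag{2.2}$$

$$\phi\in C^1(\mathbb R). \tag{2.3}$$

Given $\sigma\ge2$, $y_d\in L^\sigma(\Omega)$ and $N\ge0$, the cost is

$$J(y,u)=\frac1\sigma\int_\Omega|y-y_d|^\sigma dx+\frac N2\int_\Omega u^2dx. \tag{2.4}$$

It is convex and $C^1$ on $L^\sigma(\Omega)\times L^2(\Omega)$.

Put $Y=H^2(\Omega)\cap H^1_0(\Omega)$. We write $C_0(\Omega)$ for the continuous functions on $\bar\Omega$ that vanish on $\Gamma$, with norm $\|\cdot\|_\infty$, and $M(\Omega)$ for its dual. Let $K\subset L^2(\Omega)$ be non-empty, closed and convex. Let $B$ be a closed convex subset of a Banach space $Z$, with interior $\mathring B\neq\emptyset$. Let $a\in\mathbb R^m$, $m\ge0$, and let $T:C_0(\Omega)\to\mathbb R^m$ and $L:C_0(\Omega)\to Z$ be bounded linear operators such that

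$$T(Y)=\mathbb R^m,\qquad \overline{L(Y)}=Z. \tag{2.5}$$

The control problem is

$$\min J(y,u)\quad\text{s.t. (2.1)},\ \ y\in Y,\ \ u\in K,\ \ Ty=a,\ \ Ly\in B. \tag{P}$$

**Remark 1.** We use the following classical facts.

(a) $A:Y\to L^2(\Omega)$ is an isomorphism [11, Theorems 8.3 and 8.12].

(b) The embedding $Y\subset C_0(\Omega)$ is compact [11, Theorem 7.26]. It is dense because $C_c^\infty(\Omega)\subset Y$.

(c) If $r>n$, $f\in C^1(\bar\Omega)^n$ and $h=A^{-1}\operatorname{div}f$, then $\|h\|_\infty\le c_r\|f\|_{L^r(\Omega)}$, with $c_r$ independent of $f$. See Stampacchia [16] or [11, Theorem 8.16]. For $n=1$ this holds because the Green function is Lipschitz.

Fact (c) is needed only for the regularity of the final adjoint state. □

## 3. The optimality system

We denote by $I_B$ the indicator function of $B$ and by $R(T^*)$ the range of the adjoint of $T$. For $L\bar y\in B$, the subdifferential $\partial(I_B\circ L)(\bar y)$ is by definition the set of $\nu\in M(\Omega)$ such that $\langle\nu,y-\bar y\rangle\le0$ for all $y\in C_0(\Omega)$ with $Ly\in B$.

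**Theorem 1** (Bonnans and Casas [2, Theorem 2]). *Assume (2.2)–(2.5), and let $(\bar y,\bar u)$ be a solution of (P) such that*

$$\partial(I_B\circ L)(\bar y)\cap R(T^*)=\{0\}. \tag{3.1}$$

*Then there are $\bar\alpha\ge0$, $\bar\lambda\in\mathbb R^m$, $\bar\mu\in Z'$ and a function $\bar p$, belonging to $W^{1,s}_0(\Omega)$ for all $1\le s<n/(n-1)$, such that*

$$\bar\alpha+\|\bar p\|_{W_0^{1,s}(\Omega)}>0, \tag{3.2}$$

$$A^*\bar p+\phi'(\bar y)\bar p=\bar\alpha|\bar y-y_d|^{\sigma-2}(\bar y-y_d)+T^*\bar\lambda+L^*\bar\mu, \tag{3.3}$$

$$\langle\bar\mu,z-L\bar y\rangle\le0\quad\forall z\in B, \tag{3.4}$$

$$\int_\Omega(\bar p+\bar\alpha N\bar u)(v-\bar u)\,dx\ge0\quad\forall v\in K. \tag{3.5}$$

**Remark 2.** Put $g=|\bar y-y_d|^{\sigma-2}(\bar y-y_d)\in L^1(\Omega)$. We prove (3.3) in the transposition sense, which implies the sense of distributions:

$$\int_\Omega\bar p\,(Ah+\phi'(\bar y)h)\,dx=\bar\alpha\int_\Omega gh\,dx+\bar\lambda\cdot Th+\langle\bar\mu,Lh\rangle\quad\forall h\in Y. \tag{3.6}$$

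□

The proof uses two lemmas, for which we fix some notation. Consider the Hilbert spaces $X=Y\times L^2(\Omega)$ and $H=\mathbb R\times L^2(\Omega)\times\mathbb R^m$. Write $w=(y,u)$ and $\bar w=(\bar y,\bar u)$, and define

$$C=\{w\in X:\ Ly\in B,\ u\in K\},\qquad G(w)=\big(J(w),\ u-Ay-\phi(y),\ Ty-a\big).$$

The set $C$ is closed and convex. The map $G:X\to H$ is $C^1$, because $Y\subset C_0(\Omega)$ and $\phi'$ is uniformly continuous on bounded sets. Its derivative $D=G'(\bar w)$ is

$$D(h,v)=\Big(\int_\Omega(gh+N\bar uv)\,dx,\ \ v-Ah-\phi'(\bar y)h,\ \ Th\Big). \tag{3.7}$$

**Lemma 1.** *There are points $w_k\to\bar w$ in $X$ and unit vectors $e_k=(\alpha_k,p_k,\lambda_k)\in H$, with $\alpha_k\ge0$, such that*

$$\big(e_k,G'(w_k)(w-w_k)\big)_H+2(w_k-\bar w,w-w_k)_X\ge0\quad\forall w\in C. \tag{3.8}$$

**Proof.** For $k\ge1$ set

$$R_k(w)=\Big(\big(J(w)-J(\bar w)+\tfrac1k\big)^+,\ \ u-Ay-\phi(y),\ \ Ty-a\Big),$$

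$$J_k(w)=\|R_k(w)\|_H+\|w-\bar w\|_X^2 .$$

The first component of $R_k$ is non-negative, convex and continuous. The other two are weakly sequentially continuous by (b). Thus $J_k$ is weakly sequentially lower semicontinuous. Being coercive, it has a minimizer $w_k$ on $C$, and

$$\|w_k-\bar w\|_X^2\le J_k(w_k)\le J_k(\bar w)=1/k.$$

We have $R_k(w_k)\ne0$, since otherwise $w_k$ would be feasible for (P) with $J(w_k)<J(\bar w)$. Put $e_k=R_k(w_k)/\|R_k(w_k)\|_H$. As $t\mapsto(t^+)^2$ has derivative $2t^+$, the function $\|R_k\|_H$ is differentiable at $w_k$, with derivative $(e_k,G'(w_k)\,\cdot\,)_H$. So (3.8) is the inequality $J_k'(w_k)(w-w_k)\ge0$, which holds because $C$ is convex. □

**Lemma 2.** *There is $\bar e=(\bar\alpha,\bar p,\bar\lambda)\in H$, with $\bar\alpha\ge0$, such that*

$$\big(\bar e,D(w-\bar w)\big)_H\ \ge\ 1-\|\bar e\|_H^2\ \ge\ 0 \tag{3.9}$$

*for all $w=(y,u)\in Y\times K$ with $Ly\in\mathring B$.*

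**Proof.** Along a subsequence, $e_k$ converges weakly to some $\bar e$, with $\|\bar e\|_H\le1$ and $\bar\alpha\ge0$. Set

$$h_k=A^{-1}(p_k-\bar p).$$

By (a), $h_k\to0$ weakly in $Y$, so $\|h_k\|_\infty\to0$ by (b). Since also $\alpha_k\to\bar\alpha$ and $\lambda_k\to\bar\lambda$, formula (3.7) gives

$$\|D(h_k,0)-(\bar e-e_k)\|_H\to0. \tag{3.10}$$

Fix $w$ as in the statement. As $Lh_k\to0$ in $Z$, the points $w+(h_k,0)$ belong to $C$ for large $k$, and we insert them in (3.8). They are bounded in $X$, while $w_k\to\bar w$ and $G'(w_k)\to D$ in norm. Using (3.10) and $\|e_k\|_H=1$, we obtain

$$0\le\big(e_k,\ D(w-\bar w)+D(h_k,0)\big)_H+o(1)=\big(e_k,\ D(w-\bar w)+\bar e\big)_H-1+o(1).$$

Letting $k\to\infty$ gives (3.9). □

It remains to read the optimality system from (3.9).

**Proof of Theorem 1.** By (2.5) there is $y_0\in Y$ with $Ly_0\in\mathring B$. Taking $w=(y_0,\bar u)$ in (3.9) shows that $\bar e\ne0$. Define

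$$\ell(h)=\big(\bar e,D(h,0)\big)_H=\bar\alpha\int_\Omega gh\,dx-\int_\Omega\bar p\,(Ah+\phi'(\bar y)h)\,dx+\bar\lambda\cdot Th .$$

By (3.7) and (3.9),

$$\ell(y-\bar y)+\int_\Omega(\bar p+\bar\alpha N\bar u)(v-\bar u)\,dx\ge0\qquad\text{if } y\in Y,\ Ly\in\mathring B,\ v\in K. \tag{3.11}$$

For $0<t\le1$ we may take $y=\bar y+t(y_0-\bar y)$. Letting $t\to0$ gives (3.5).

Choose $\rho>0$ such that $\mathring B$ contains the closed ball with center $Ly_0$ and radius $\rho$. If $h\in Y$ and $\|Lh\|_Z\le\rho$, then (3.11) with $y=y_0\pm h$ and $v=\bar u$ gives $|\ell(h)|\le\ell(y_0-\bar y)$. By homogeneity,

$$|\ell(h)|\le\rho^{-1}\ell(y_0-\bar y)\,\|Lh\|_Z\quad\forall h\in Y.$$

Hence $Lh\mapsto-\ell(h)$ is a well defined bounded linear form on the dense subspace $L(Y)$. It extends by continuity to some $\bar\mu\in Z'$, and the identity $\langle\bar\mu,Lh\rangle=-\ell(h)$ is (3.6). With $v=\bar u$, inequality (3.11) now says that (3.4) holds for $z\in L(Y)\cap\mathring B$. This set is dense in $\mathring B$, hence in $B$, and (3.4) follows.

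We turn to the regularity of $\bar p$. By (3.6), $|\int_\Omega\bar p\,Ah\,dx|\le c\|h\|_\infty$ for all $h\in Y$. Let $1<s<n/(n-1)$ and $r=s/(s-1)>n$. Taking $h=A^{-1}\operatorname{div}f$ and using (c), we get

$$\Big|\int_\Omega\bar p\operatorname{div}f\,dx\Big|\le c\,c_r\|f\|_{L^r(\Omega)}\quad\forall f\in C_c^1(\mathbb R^n)^n .$$

So the extension of $\bar p$ by zero has its gradient in $L^s(\mathbb R^n)$. Having compact support, it belongs to $W^{1,s}(\mathbb R^n)$. As $\Gamma$ is $C^1$, this is equivalent to $\bar p\in W_0^{1,s}(\Omega)$ [4, Proposition 9.18]. The case $s=1$ follows since $\Omega$ is bounded.

Finally, suppose that $\bar\alpha=0$ and $\bar p=0$. Then (3.6) and the density of $Y$ in $C_0(\Omega)$ give $L^*\bar\mu=-T^*\bar\lambda$. By (3.4) this measure belongs to $\partial(I_B\circ L)(\bar y)$, so it is zero by (3.1). Since $T$ is onto, $\bar\lambda=0$. This contradicts $\bar e\neq0$ and proves (3.2). □

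**Remark 3.** Hypothesis (3.1) enters only in the last paragraph. Without it, the proof gives (3.3)–(3.5) with $(\bar\alpha,\bar p,\bar\lambda)\ne0$; compare [2, Remark 4]. Moreover, letting $w$ tend to $\bar w$ along a segment in (3.9) gives $\|\bar e\|_H=1$, so the subsequence $e_k$ converges strongly. □

**Remark 4.** Optimality was used only to show that $R_k(w_k)\neq0$, which is needed only for large $k$. The theorem therefore holds for local solutions in the norm of $X$. The sign of $N$ is also immaterial. If $N<0$, apply the proof to the convex functional $J+\frac{|N|}2\|u-\bar u\|^2_{L^2(\Omega)}$, which majorizes $J$ and has the same value and derivative at $\bar w$. □

## 4. Applications

We check that Theorem 1 applies to the three examples of [2], which gives Theorems 4, 6 and 7 of that paper. We keep (2.2)–(2.4), and $(\bar y,\bar u)$ denotes a solution. In each example (2.5) follows from $C_c^\infty(\Omega)\subset Y$. Once (3.1) is verified, we obtain (3.2), (3.5) and

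$$A^*\bar p+\phi'(\bar y)\bar p=\bar\alpha g+\nu\ \text{ in }\Omega,\qquad\bar p=0\ \text{ on }\Gamma,$$

with $\nu$ as described below.

**Example 1.** The state constraints are $y(x_i)=a_i$ at distinct points $x_1,\dots,x_m$ of $\Omega$. Take $Ty=(y(x_i))_i$, $B=Z=C_0(\Omega)$ and $L$ the identity. The subdifferential in (3.1) is $\{0\}$, and (3.4) forces $\bar\mu=0$. Thus $\nu=\sum_i\bar\lambda_i\delta_{x_i}$.

**Example 2.** The state constraint is $\|y\|_{L^1(\Omega)}\le\delta$, with $\delta>0$. Take $m=0$, $Z=L^1(\Omega)$, $L$ the inclusion and $B$ the closed ball of radius $\delta$ about $0$. Then $R(T^*)=\{0\}$, so (3.1) holds. We obtain $\nu=\bar\mu\in L^\infty(\Omega)$, with $\int_\Omega\bar\mu(z-\bar y)\,dx\le0$ for all $z\in B$.

**Example 3.** The state constraints are $\int_\Omega y\,dx=a$ and $\|y\|_\infty\le\delta$, with $\delta>0$. Take $Ty=\int_\Omega y\,dx$, $Z=C_0(\Omega)$, $L$ the identity and $B$ the closed ball of radius $\delta$ about $0$. Since $|\bar y|<\delta/2$ near $\Gamma$, there is a non-zero $h\ge0$ in $C_0(\Omega)$ with $\bar y\pm h\in B$. If $T^*\lambda\in\partial I_B(\bar y)$, then $\pm\lambda\int_\Omega h\,dx\le0$, so $\lambda=0$. Thus (3.1) holds. We obtain $\nu=\bar\lambda\,dx+\bar\mu$, with $\bar\lambda\in\mathbb R$, $\bar\mu\in M(\Omega)$ and $\int_\Omega(z-\bar y)\,d\bar\mu\le0$ for all $z\in B$.
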